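# STATIONARY OPPONENTS IN RISK-SENSITIVE CONTROL WITH GENERAL STATE SPACE

Claude

*Autonomous unpublished manuscript*

We consider a Markov control process on a Borel space with nonnegative, possibly unbounded costs, together with the minimax problem in which a stationary opponent changes the transition law and pays relative entropy. For every nonrandomized stationary policy and every initial state, the opponent's best $n$-stage payoff is shown to have the same upper growth rate as the risk-sensitive cost, for all risk factors with at most one exception. The opponent's kernel may depend on $n$. No recurrence, compactness or continuity is assumed. The exception can occur, but not for bounded costs. We also give sharp bounds on the part of the average cost that the vanishing discount approach can miss.

**1. Introduction and the model.** The risk-sensitive average cost is often studied through an auxiliary minimax problem. An opponent replaces the transition law by a stochastic kernel, the same at every stage, collects the costs and pays the relative entropy of the change. His payoff in $n$ stages never exceeds the logarithm of the exponential moment of the $n$-stage cost. We ask whether anything is lost in this inequality in the long run. An opponent who could read the time would lose nothing. A stationary one cannot, and on a given horizon he may lose a fixed fraction of the cost.

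We prove that, against a nonrandomized stationary policy, the upper growth rates are nevertheless equal, provided that the kernel is chosen after the horizon. This holds in every Borel model with nonnegative costs and for every risk factor, except possibly the one that separates finite from infinite average costs (Theorem 1). At that risk factor the equality can fail. The main step is a finite-horizon estimate that is uniform over all models obeying an exponential moment bound (Theorem 2).

The question comes from Jaśkiewicz [15], who builds on Hernández-Hernández and Marcus [13]. Proposition 1(b) of [15] is the inequality just described. It is combined there with the Hardy–Littlewood theorem to bound the normalized discounted minimax values by the average cost, which is inequality (4) of [15]. The opposite bound for the optimal cost is then obtained from a boundedness assumption on the relative discounted values, Condition (B). Without that assumption the two steps behave differently. For stationary policies the first is an equality, with the exception just mentioned. The second can be strict even when all the limits exist, and we determine its largest possible loss (Proposition 2 and Example 3).

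Representations of the average cost by an entropy-penalized problem go back to Donsker and Varadhan [9]. They are known for finite models [3, 11], for compact state spaces under continuity assumptions [1], under a multiplicative drift condition [16] and for classes of diffusions [2]. A related Collatz–Wielandt formula for communicating denumerable models with a simultaneous Doeblin condition is given in [5]. The discounted approach on Borel spaces was developed further in [7], and [4] is a survey. The formulas of Donsker–Varadhan type use invariant measures of the opponent's kernel. They are false for general chains, as is the formula with one kernel for all horizons (Example 3).

The model is described below. Section 2 introduces the opponent and two estimates. Section 3 studies a discounted problem in which the opponent may stop. The main results are proved in Section 4, and Section 5 shows by examples why their restrictions are needed. Two auxiliary facts are collected in the Appendix.

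The model consists of:

(i) Borel spaces $X$ of states and $A$ of actions;

(ii) a Borel set $K\subset X\times A$, whose nonempty sections $A(x)$ are the sets of available actions;

(iii) a transition law $q$ from $K$ to $X$;

(iv) a Borel cost function $c:K\to[0,+\infty]$.

Let $\Pi$ be the set of all policies. A *stationary policy* is a Borel map $f$ with $f(x)\in A(x)$, so it is nonrandomized. The set $F$ of these maps is assumed nonempty. Write $S_n=\sum_{k<n}c(x_k,a_k)$, and let $E_x^\pi$ denote expectation under $\pi\in\Pi$ from the initial state $x$. For a risk factor $\gamma>0$, put

$$J_n^\gamma(x,\pi)=\log E_x^\pi e^{\gamma S_n},\qquad J^\gamma(x,\pi)=\limsup_{n\to\infty}\frac{J_n^\gamma(x,\pi)}{\gamma n},\qquad J_*^\gamma(x)=\inf_{\pi\in\Pi}J^\gamma(x,\pi).$$

These quantities lie in $[0,+\infty]$. By Jensen's inequality, $J^\gamma(x,\pi)$ is nondecreasing in $\gamma$. The *breakdown point* of $f\in F$ at $x$ is

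$$\gamma^*(x,f)=\sup\{\gamma>0:J^\gamma(x,f)<+\infty\},\qquad \sup\varnothing:=0.$$

It equals $+\infty$ if $c$ is bounded.

**2. Preliminaries.** Fix $f\in F$. We usually drop it from the notation, and write $c(y)=c(y,f(y))$ and $P(\cdot|y)=q(\cdot|y,f(y))$. For a stochastic kernel $p$ on $X$, put $pv(y)=\int v(z)\,p(dz|y)$. The probability and expectation for the chain with kernel $p$ started at $x$ are $\mathcal P_x^p$ and $\mathcal E_x^p$. The space of bounded Borel functions, with the supremum norm, is $B_b(X)$.

The relative entropy is $R(\mu\|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $+\infty$ otherwise. Put $R_p(y)=R(p(\cdot|y)\|P(\cdot|y))$.

DEFINITION 1. A kernel $p$ is *admissible*, written $p\in Q(f)$, if $R_p$ is finite and $\gamma c-R_p$ is bounded from below. Its $n$-stage payoff is

$$j_n^\gamma(x,f,p)=\sum_{k=0}^{n-1}\mathcal E_x^p[\gamma c(x_k)-R_p(x_k)].$$

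In [15] these requirements are imposed only along the trajectories. This gives the same payoffs, because $p$ can be replaced by $P$ at the states where they fail.

For $w\in B_b(X)$, define the *twisted kernel*

$$p^w(dz|y)=\frac{e^{w(z)}P(dz|y)}{Pe^w(y)}.$$

It is admissible for every $\gamma$, since

$$R_{p^w}=p^ww-\log Pe^w\le 2\|w\|.\tag{1}$$

The best growth rate available with twisted kernels is

$$\widehat J^\gamma(x,f)=\limsup_{n\to\infty}\ \sup_{w\in B_b(X)}\frac{j_n^\gamma(x,f,p^w)}{\gamma n}.$$

It is nonnegative (take $w=0$) and nondecreasing in $\gamma$.

PROPOSITION 1 ([13, 15]). *We have $j_n^\gamma(x,f,p)\le J_n^\gamma(x,f)$ for all $p\in Q(f)$ and all $n$. In particular, $\widehat J^\gamma(x,f)\le J^\gamma(x,f)$.*

PROOF. Both sides vanish for $n=0$. By induction and Lemma A in the Appendix,

$$j_{n+1}^\gamma\le\gamma c-R_p+pJ_n^\gamma\le\gamma c+\log Pe^{J_n^\gamma}=J_{n+1}^\gamma.\qquad\square$$

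The first of our two lemmas passes from a one-step inequality to an exponential moment.

LEMMA 1. *Let $p$ be a stochastic kernel, $\beta\in(0,1)$ and $v,d\in B_b(X)$. Suppose that $v\ge d+\log pe^{\beta v}$ on a Borel set $D$. Let $n\in\mathbb N\cup\{\infty\}$ and $\sigma=n\wedge\inf\{k\ge0:x_k\notin D\}$. Then*

$$v(x)\ge\log\mathcal E_x^p\exp\Big\{\sum_{k<\sigma}\beta^kd(x_k)+\beta^\sigma v(x_\sigma)\Big\},$$

*where the last term is zero if $\sigma=\infty$.*

PROOF. Jensen's inequality gives $\beta^k\log pe^{\beta v}\ge\log pe^{\beta^{k+1}v}$. Hence $\beta^kv\ge\beta^kd+\log pe^{\beta^{k+1}v}$ on $D$. The exponential in the statement, indexed by finite $n$, is therefore a bounded supermartingale. The case $n=\infty$ follows by bounded convergence. $\square$

The second lemma turns a moment bound at one state into a bound at all states.

LEMMA 2. *Let $b>1$, $C>0$ and $n\ge1$, and suppose that $J_{2n}^b(x)\le Cn$. Put $L=(C+1)b/(b-1)$. There is $\tilde c\in B_b(X)$ with $0\le\tilde c\le c$ such that the corresponding functionals satisfy*

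$$\|\tilde J_n^b\|\le Ln,\qquad \tilde J_n^1(x)\ge J_n^1(x)-\log2.$$

PROOF. Let $Z=\{y:J_n^b(y)\le Ln\}$. Put $\tilde c=c$ on $Z$ and $\tilde c=0$ elsewhere. Then $b\tilde c\le Ln$. No cost $\tilde c$ is incurred before the first entrance to $Z$, so the Markov property at that time gives the first bound.

For $y\notin Z$, Jensen's inequality yields

$$J_n^1(y)\le J_n^b(y)/b\le J_n^b(y)-(C+1)n.$$

Thus, for $k<n$,

$$E_x[e^{S_n};x_k\notin Z]\le E_x[e^{S_k+J_n^1(x_k)};x_k\notin Z]\le e^{-(C+1)n}E_xe^{bS_{k+n}}\le e^{-n}.$$

Consequently, $E_xe^{\tilde S_n}\ge E_xe^{S_n}-ne^{-n}\ge\frac12E_xe^{S_n}$. $\square$

**3. A solution to an auxiliary discounted stopping problem.** In this section the opponent pays an additional fee $s$ per stage and may stop at any time. We show that two second differences of his value control the behavior of his optimal kernel. The one in the fee bounds the fluctuations of the stopping time. The one in the risk factor bounds what happens shortly afterward. The latter is needed because a stationary kernel cannot really stop: it may go on paying entropy for costs that arrive only after the horizon.

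Until the end of the proof of Lemma 4, assume that $c$ is bounded and fix $\beta\in(0,1)$. For $t,s\ge0$, consider the equation

$$u=\big(tc-s+\log Pe^{\beta u}\big)^+.\tag{2}$$

The right-hand side is a monotone $\beta$-contraction of $B_b(X)$. Denote its fixed point by $u_{t,s}$.

LEMMA 3. (a) *For each $y$, the function $(t,s)\mapsto u_{t,s}(y)$ is convex, nondecreasing in $t$ and nonincreasing in $s$. Moreover, $u_{\theta t,s}\ge\theta u_{t,s}$ for $\theta\ge1$.*

(b) *For every $n\ge1$ and $y\in X$,*

$$u_{t,s}(y)\ge\log E_y\exp\sum_{k<n}\beta^k(tc(x_k)-s)\ge J_n^{t\beta^n}(y)-sn,\qquad \|u_{t,s}\|\le\frac{\|J_n^t\|}{1-\beta^n}.$$

PROOF. Write $u=u_{t,s}$.

(a) The iterates of (2), started from zero, are monotone in each parameter and, by Hölder's inequality, jointly convex. These properties pass to the limit. By Jensen's inequality,

$$\theta u\le(\theta tc-s+\log Pe^{\beta\theta u})^+.$$

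Iteration gives $\theta u\le u_{\theta t,s}$.

(b) The lower bounds follow from Lemma 1 with $p=P$ and $D=X$, since $u\ge0$. For the upper bound, note that $u\le tc+\log Pe^{\beta u}$. As $J_k^t\ge0$, induction gives $u\le J_k^t+\beta^k\|u\|$ for all $k$. Take $k=n$. $\square$

Now fix $x\in X$, $0<h\le t\le1$ and $0<\delta\le s$. Put

$$u=u_{t,s},\qquad p=p^{\beta u},\qquad\tau=\inf\{k\ge0:u(x_k)=0\},$$

with $\beta^\tau=0$ if $\tau=\infty$. Write $\mathcal E=\mathcal E_x^p$ and $\mathcal P=\mathcal P_x^p$. The second differences

$$\Delta_1=u_{t+h,s}(x)+u_{t-h,s}(x)-2u(x),\qquad\Delta_2=u_{t,s+\delta}(x)+u_{t,s-\delta}(x)-2u(x)$$

are nonnegative by Lemma 3(a).

LEMMA 4. *For every $m\ge1$, the following inequalities hold:*

(a) $j_m^1(x,f,p)\ge u(x)-\mathcal Eu(x_m)+s\,\mathcal E(\tau\wedge m)$;

(b) $\mathcal E|\beta^\tau-\mathcal E\beta^\tau|\le(1-\beta)(\Delta_2+\log2)/\delta$;

(c) $h\,\mathcal E[u(x_m);\tau\le m]\le\beta^{-m}\Delta_1+\big(s+(1-\beta)\|u_{t+h,s}\|\big)\,\mathcal E(m-\tau)^+$.

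PROOF. (a) Since $c$ and $u$ are nonnegative, (2) implies

$$tc+\log Pe^{\beta u}\ge u+s\mathbf 1_{\{u>0\}}.\tag{3}$$

By (1), it follows that $c-R_p\ge u-pu+s\mathbf 1_{\{u>0\}}$. Sum this along the trajectory and take expectations.

For the other two parts, take any $t',s'\ge0$, and put $u'=u_{t',s'}$ and $v=u'-u$. By the definition of $p$,

$$u'\ge t'c-s'+\log Pe^{\beta u}+\log pe^{\beta v}\quad\text{on }X.\tag{4}$$

On $\{u>0\}$ we have $u=tc-s+\log Pe^{\beta u}$, and hence

$$v\ge(t'-t)c-(s'-s)+\log pe^{\beta v}.$$

Introduce the bounded variables $U=\sum_{k<\tau}\beta^kc(x_k)$ and $Y=\sum_{k<\tau}\beta^k$. Lemma 1 gives

$$u'(x)-u(x)\ge\log\mathcal E\exp\{(t'-t)U-(s'-s)Y+\beta^\tau u'(x_\tau)\}.\tag{5}$$

(b) Apply (5) with $(t',s')=(t,s\pm\delta)$, discard the nonnegative terminal terms and add. We obtain

$$\log\mathcal Ee^{\delta(Y-\mathcal EY)}+\log\mathcal Ee^{-\delta(Y-\mathcal EY)}\le\Delta_2.$$

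Both summands are nonnegative, so each is at most $\Delta_2$. Therefore

$$\delta\,\mathcal E|Y-\mathcal EY|\le\log\mathcal Ee^{\delta|Y-\mathcal EY|}\le\Delta_2+\log2.$$

It remains to note that $\beta^\tau=1-(1-\beta)Y$.

(c) From now on, let $v=u_{t+h,s}-u$. Lemma 3(a) gives $v\ge(h/t)u\ge hu$. Apply (5) with $(t',s')=(t\pm h,s)$, use Jensen's inequality and add. The terms containing $U$ cancel, and

$$\mathcal E[\beta^\tau v(x_\tau)]\le\Delta_1.\tag{6}$$

Next, (3), (4) and Jensen's inequality give $v\ge-s+\beta pv$ on all of $X$. Thus $pv\le v+B$, where $B=s+(1-\beta)\|u_{t+h,s}\|$. By the Markov property at $\tau$,

$$h\,\mathcal E[u(x_m);\tau\le m]\le\mathcal E[v(x_m);\tau\le m]\le\mathcal E[v(x_\tau);\tau\le m]+B\,\mathcal E(m-\tau)^+.$$

By (6), the first term on the right is at most $\beta^{-m}\Delta_1$. $\square$

We return to an arbitrary cost and consider the problem with no fee. Let $u^N$ solve (2) with $t=\gamma$, $s=0$ and the cost $c\wedge N$. The sequence $u^N$ is nondecreasing. Put

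$$V_\beta^\gamma(x,f)=\lim_{N\to\infty}u^N(x),\qquad \overline V^\gamma(x,f)=\limsup_{\beta\to1}\frac{1-\beta}{\gamma}V_\beta^\gamma(x,f).$$

This is the construction of the discounted minimax value in Lemma 2 of [15], applied to the model whose only action at $y$ is $f(y)$.

PROPOSITION 2. *For all $f\in F$, $x\in X$ and $\gamma>0$,*

$$\sup_{r>0}\ re^{-r}J^{\gamma e^{-r}}(x,f)\le\overline V^\gamma(x,f)\le\widehat J^\gamma(x,f).\tag{7}$$

*If $c\le1$ and $\ell=J^\gamma(x,f)$, then also*

$$\overline V^\gamma(x,f)\ge\ell+(1-\ell)\log(1-\ell),\tag{8}$$

*where $0\log0=0$.*

PROOF. Lemma 3(b) and monotone convergence give

$$V_\beta^\gamma(x)\ge\log E_x\exp\Big\{\gamma\sum_{k<n}\beta^kc(x_k)\Big\}.$$

Take $\beta=e^{-r/n}$, so that $n(1-\beta)\to r$. The sum is at least $e^{-r}S_n$, which proves the first inequality in (7). If $c\le1$, the sum is also at least $S_n-\sum_{k<n}(1-\beta^k)$. Hence $\overline V^\gamma(x)\ge r\ell-r+1-e^{-r}$, and the supremum over $r$ gives (8).

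For the second inequality in (7), take a finite $l>\gamma\widehat J^\gamma(x)$; if there is none, there is nothing to prove. Choose $m_0\ge1$ such that $j_m^\gamma(x,f,p^w)\le lm$ for all $w$ and all $m\ge m_0$. Let $p=p^{\beta u^N}$, and put

$$e_k=\mathcal E_x^pu^N(x_k),\qquad T_m=e_0+(1-\beta)\sum_{0<k<m}e_k.$$

By (1), $\gamma c-R_p\ge u^N-\beta pu^N$. Summing, we get

$$(1-\beta)j_m^\gamma(x,f,p)\ge(1-\beta)(T_m-\beta e_m)=T_m-\beta T_{m+1}.$$

Since $T_m=O(m)$,

$$u^N(x)\le T_{m_0}=\sum_{i\ge0}\beta^i(T_{m_0+i}-\beta T_{m_0+i+1})\le l\Big(m_0+\frac\beta{1-\beta}\Big).$$

Let $N\to\infty$, multiply by $1-\beta$ and let $\beta\to1$. This gives $\gamma\overline V^\gamma(x)\le l$. $\square$

**4. A variational formula for the risk-sensitive average cost.** We can now state the main result.

THEOREM 1. *Let $f\in F$ and $x\in X$. For every $\gamma>0$ different from $\gamma^*(x,f)$,*

$$J^\gamma(x,f)=\limsup_{n\to\infty}\ \sup_{p\in Q(f)}\frac{j_n^\gamma(x,f,p)}{\gamma n}=\widehat J^\gamma(x,f).\tag{9}$$

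*In particular, if $c$ is bounded, then (9) holds for every $\gamma>0$.*

Below the breakdown point, this is a consequence of the following estimate.

THEOREM 2. *Let $0<\gamma<\bar\gamma$, $C>0$ and $\varepsilon>0$. There is a number $M$, depending only on $\bar\gamma/\gamma$, $C$ and $\varepsilon$, with the following property. In any model, if $f\in F$, $x\in X$, $n\ge M$ and*

$$J_{2n}^{\bar\gamma}(x,f)\le Cn,$$

*then there are $w\in B_b(X)$ and an integer $m\in[n/M,Mn]$ such that*

$$\frac{j_m^\gamma(x,f,p^w)}{m}\ge\frac{J_n^\gamma(x,f)}{n}-\varepsilon.$$

REMARK 1. (a) In the classical approach, as in [1, 11, 16], the opponent twists the transition law by a positive eigenfunction, and one kernel serves for all horizons. Here a suitable eigenfunction need not exist, and the solution of (2) replaces it. We choose its parameters so that $\Delta_1$ and $\Delta_2$ are small. Obtaining concentration from convexity, for most values of a perturbation parameter, is a standard device in statistical mechanics; see [12].

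(b) Let $\gamma<\gamma^*(x,f)$. Let $\mathbf G_m$ be the law of $(x_0,\dots,x_m)$ with density $\exp\{\gamma S_m-J_m^\gamma(x)\}$ with respect to the original chain. By the chain rule, $J_m^\gamma(x)-j_m^\gamma(x,f,p^w)$ is the relative entropy of the twisted chain with respect to $\mathbf G_m$. Thus, along a sequence of horizons, there are time-homogeneous Markov chains whose relative entropy with respect to $\mathbf G_m$ is $o(m)$. Chetrite and Touchette [8] construct a single such chain, the driven process, under spectral assumptions.

PROOF OF THEOREM 2. Replacing $c$ by $\gamma c$, we may assume that $\gamma=1$ and $\bar\gamma=b>1$. We take $\varepsilon<1/3$ and prove the assertion with $5\varepsilon$ in place of $\varepsilon$. Put $\lambda=J_n^1(x)/n$, so that $0\le\lambda\le C$. If $\lambda\le5\varepsilon$, take $w=0$ and $m=n$. Assume from now on that $\lambda>5\varepsilon$.

Replace $c$ by the cost $\tilde c$ of Lemma 2, which can only decrease the opponent's payoffs. Then $c$ is bounded and

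$$\|J_n^b\|\le Ln,\qquad J_n^1(x)\ge\lambda n-\log2,\qquad\lambda\le L.$$

Define

$$\kappa=\min\Big\{\varepsilon,\frac{\varepsilon(b-1)}{6L}\Big\},\qquad H=\frac{L}{1-e^{-\kappa}},\qquad M_0=\lceil H/\varepsilon\rceil,\qquad z_0=\frac{\varepsilon e^{-\kappa M_0}}{L},$$

and let $\beta=e^{-\kappa/n}$. Note that $1-\beta\le1/n$.

Let $h\in(0,\kappa]$ satisfy $h^2\le z_0/4$. Its value will be fixed at the end. Put $\delta=h^3$ and assume that $n\ge\max\{2/\varepsilon,h^{-6}\}$. The constants $C_1,\dots,C_4$ below depend only on $b$, $C$ and $\varepsilon$, and not on $h$.

(i) *Bounds on the value.* By Lemma 3(b),

$$0\le u_{t,s}\le Hn\qquad\text{for }0\le t\le b,\ s\ge0.\tag{10}$$

Consider the rectangle

$$I=[1-2\kappa,1-\kappa]\times[\lambda-3\varepsilon,\lambda-2\varepsilon].$$

For $(t,s)\in I$, we have $1-3\kappa\le t\beta^n\le1$. The convex function $t\mapsto J_n^t(x)$ has slope at most $Ln/(b-1)$ on $[0,1]$. Hence Lemma 3(b) gives

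$$u_{t,s}(x)\ge\lambda n-\log2-\frac{3\kappa Ln}{b-1}-sn\ge\varepsilon n\qquad\text{for }(t,s)\in I.\tag{11}$$

(ii) *Choice of the parameters.* By (10) and Lemma 3(a), $u_{t,s}(x)$ is Lipschitz on $[0,1]\times[\varepsilon,\infty)$, with constant $Hn/(b-1)$ in $t$ and $Hn/\varepsilon$ in $s$. This region contains $(t\pm h,s)$ and $(t,s\pm\delta)$ for all $(t,s)\in I$.

If a function $g$ has Lipschitz constant $l$ on $[r_1-h,r_2+h]$, then

$$\int_{r_1}^{r_2}[g(r+h)+g(r-h)-2g(r)]\,dr=\Big(\int_{r_2-h}^{r_2}-\int_{r_1-h}^{r_1}\Big)[g(r+h)-g(r)]\,dr\le2lh^2.$$

Apply this in $t$ with step $h$ and in $s$ with step $\delta$. The mean of $\Delta_1/h^2+\Delta_2/\delta^2$ over $I$ is then at most $C_1n$, where

$$C_1=\frac{2H}{\kappa(b-1)}+\frac{2H}{\varepsilon^2}.$$

Both second differences are nonnegative, so we can fix $(t,s)\in I$ with

$$\Delta_1\le C_1h^2n,\qquad\Delta_2\le C_1h^6n.\tag{12}$$

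Let $u$, $p$ and $\tau$ correspond to this point. We take $w=\beta u$, so that $p^w=p$. Put $z=\mathcal E\beta^\tau$. Lemma 4(b), (12) and $h^6n\ge1$ yield

$$\mathcal E|\beta^\tau-z|\le C_2h^3,\qquad C_2=C_1+1.\tag{13}$$

It remains to choose the horizon.

(iii) *The case $z\le z_0$.* Take $m=M_0n$. By Markov's inequality, $\mathcal P(\tau\le m)\le z\beta^{-m}\le\varepsilon/L$. Since $s\le L$, Lemma 4(a) and (10) give

$$\frac{j_m^1(x,f,p)}m\ge s\Big(1-\frac\varepsilon L\Big)-\frac H{M_0}\ge s-2\varepsilon\ge\lambda-5\varepsilon.$$

(iv) *The case $z>z_0$.* Let $m$ be the least positive integer with $\beta^m\le z-h^2$. Since $1-\beta\le h^2$, we have

$$z_0/2\le z-2h^2\le\beta^m\le z-h^2\le1-h^2.\tag{14}$$

In particular,

$$h^2n\le m\le\frac n\kappa\log\frac2{z_0}.\tag{15}$$

By (13), (14) and Markov's inequality, $\mathcal P(\tau>m)\le C_2h$. On $\{\tau\le m\}$, we have $\beta^\tau-\beta^m\ge\beta^m\kappa(m-\tau)/n$. Hence

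$$\mathcal E(m-\tau)^+\le\frac{2n}{\kappa z_0}\,\mathcal E(\beta^\tau-\beta^m)^+\le\frac{2n}{\kappa z_0}(C_2h^3+2h^2)\le C_3h^2n.$$

Use (10) on $\{\tau>m\}$ and Lemma 4(c) on $\{\tau\le m\}$. With (12) and (14), we obtain

$$\mathcal Eu(x_m)\le HC_2hn+\frac1h\Big[\frac2{z_0}C_1h^2n+(L+H)C_3h^2n\Big]=C_4hn.$$

Lemma 4(a) and (11) now imply

$$j_m^1(x,f,p)\ge sm+\varepsilon n-C_4hn-LC_3h^2n.$$

Fix $h$ so small that $C_4h+LC_3h^2\le\varepsilon$. Then $j_m^1(x,f,p)/m\ge s\ge\lambda-3\varepsilon$.

In view of (15), the theorem holds with $M=\max\{2/\varepsilon,\ h^{-6},\ M_0,\ \kappa^{-1}\log(2/z_0)\}$. $\square$

PROOF OF THEOREM 1. By Proposition 1, it suffices to show that $\widehat J^\gamma(x,f)\ge J^\gamma(x,f)$.

Suppose that $\gamma<\gamma^*(x,f)$, and choose $\bar\gamma>\gamma$ with $J^{\bar\gamma}(x,f)<+\infty$. There is a constant $C$ such that $J_{2n}^{\bar\gamma}(x,f)\le Cn$ for all large $n$. Apply Theorem 2 along a sequence of horizons that realizes the upper limit defining $J^\gamma(x,f)$. The resulting horizons $m\ge n/M$ tend to infinity. Thus $\gamma\widehat J^\gamma(x,f)\ge\gamma J^\gamma(x,f)-\varepsilon$ for every $\varepsilon>0$.

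Suppose that $\gamma>\gamma^*(x,f)$. Then $J^{\gamma e^{-r}}(x,f)=+\infty$ for small $r>0$, and (7) gives $\widehat J^\gamma(x,f)=+\infty$. $\square$

To pass to the optimal cost, we use either of the two sets of assumptions of [15].

CONDITION (**S**). For each $x$, the set $A(x)$ is compact, $c(x,\cdot)$ is lower semicontinuous and $q(\cdot|x,a)$ is setwise continuous in $a$.

CONDITION (**W**). The map $x\mapsto A(x)$ is compact-valued and upper semicontinuous, $c$ is lower semicontinuous on $K$ and $q$ is weakly continuous on $K$.

COROLLARY 1. *Assume* (**S**) *or* (**W**), *and let $x\in X$. Then*

$$J_*^\gamma(x)=\inf_{f\in F}\ \limsup_{n\to\infty}\ \sup_{p\in Q(f)}\frac{j_n^\gamma(x,f,p)}{\gamma n}\tag{16}$$

*for all $\gamma>0$ outside a countable set, which may depend on $x$. If $c$ is bounded, (16) holds for all $\gamma>0$.*

PROOF. By Proposition 1 and Lemma B in the Appendix, the right-hand side is at most $J_*^\gamma(x)$. For bounded $c$, the reverse inequality follows directly from Theorem 1.

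In general, let $0<\gamma'<\gamma$ and $f\in F$. Choose $\gamma''\in(\gamma',\gamma)$ different from $\gamma^*(x,f)$. Then

$$\widehat J^\gamma(x,f)\ge\widehat J^{\gamma''}(x,f)=J^{\gamma''}(x,f)\ge J_*^{\gamma'}(x).$$

So (16) holds wherever the nondecreasing function $\gamma\mapsto J_*^\gamma(x)$ is left continuous. $\square$

**5. A discussion.** Theorem 1 does not extend to randomized policies, because the opponent cannot change the distribution of the actions. Take one state and two actions, with costs $0$ and $1$, chosen by independent tosses of a fair coin. Then $j_n^\gamma=\gamma n/2$, whereas $J_n^\gamma=n\log((1+e^\gamma)/2)$.

In the examples below there is only one action, and $X$ is countable and discrete. Thus both (**S**) and (**W**) hold. The initial state is $o$, and $\partial$ is an absorbing state with cost zero. We first show that the exceptional risk factor can occur.

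EXAMPLE 1. Let $c(o)=0$ and $\Gamma_m=m4^{m^2}$ for $m\ge1$. From $o$, the chain moves to the state $(m,1)$ with probability $\frac12m^{-2}e^{-\Gamma_m}$, and to $\partial$ with the remaining probability. For $1\le i\le m$, the state $(m,i)$ has cost $1/10$. The chain stays there or moves to $(m,i+1)$, each with probability $1/2$. The state $(m,m+1)$ has cost $\Gamma_m$ and leads to $\partial$.

Clearly, $E_oe^{S_n}\le1+e^{n/10}$. After entering branch $m$, the chain spends exactly $2m$ stages in its first $m$ states with probability

$$\binom{2m-1}{m-1}4^{-m}\ge\frac1{4m+2}.$$

On this event, $S_{2m+2}=m/5+\Gamma_m$. Hence $J^1(o)=1/10$ and $J^\gamma(o)=+\infty$ for $\gamma>1$. The breakdown point is $1$.

Let $\gamma=1$ and let $p$ be admissible. In branch $m$, denote by $\theta_i$ the probability under $p$ of staying at $(m,i)$. Call $i$ *active* if $1/4<\theta_i<3/4$. If $i$ is not active, then

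$$R_p(m,i)\ge\tfrac34\log3-\log2>\tfrac1{10},$$

so visits to $(m,i)$ give a negative payoff. If no index is active, it follows that $j_{n-1}^1((m,1),p)\le\Gamma_m$.

Suppose that some index is active. Each active state is visited fewer than four times on average, so these states contribute at most $m$ in total. On the other hand, with probability at least $4^{-n}$, the state $(m,m+1)$ is not reached within the horizon. Thus

$$j_{n-1}^1((m,1),p)\le m+\Gamma_m(1-4^{-n}).$$

If $m^2\ge n$, the right-hand side is at most $\Gamma_m$. In all cases, therefore, $j_{n-1}^1((m,1),p)\le\Gamma_m+\sqrt n$. Lemma A, applied to the first transition, gives

$$j_n^1(o,p)\le\log\big(1+e^{\sqrt n}\big).$$

The middle term of (9) is $0$, while $J^1(o)=1/10$.

Next, we show that one cannot take $m=n$ in Theorem 2, even for costs in $[0,1]$.

EXAMPLE 2. Let $\gamma=1$ and $n=2N$, with $N$ even. The state $o$ has cost $1/2$ and is left with probability $1/n$ at each stage. The chain then passes deterministically through $N$ states of cost $1$ and enters $\partial$. If $T$ is the time spent at $o$, then

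$$S_n=\tfrac34n-\tfrac12|(T\wedge n)-N|.$$

The event $\{T=N\}$ has probability at least $1/(2n)$, so $J_n^1(o)\ge\frac34n-\log(2n)$.

Under an admissible kernel, $T$ is geometric or infinite. Its probability mass function is nonincreasing, and so the event $\{N/2<T\le3N/2\}$ has probability at most $2/3$. Consequently,

$$j_n^1(o,p)\le\mathcal E_o^pS_n\le\tfrac34n-\tfrac1{12}N=\tfrac{17}{24}n.$$

The last example shows that both lower bounds in Proposition 2 are attained, and with true limits in $n$ and $\beta$.

EXAMPLE 3. A *ray* of length $m$ is a sequence of $m$ states, traversed deterministically and followed by $\partial$. Let $c(o)=0$. From $o$, the chain enters one of countably many disjoint rays, or moves to $\partial$ with the remaining probability. Only the first transition is random, so (2) gives

$$V_\beta^\gamma(o)=\log E_o\exp\Big\{\gamma\sum_{k\ge0}\beta^kc(x_k)\Big\}.$$

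Write $\beta=e^{-\eta}$, so that $(1-\beta)/\eta\to1$ as $\beta\to1$.

(a) Let $\Lambda:[0,\infty)\to[0,\infty)$ be any convex function with $\Lambda(0)=0$. Its supporting lines at the positive rationals give $\Lambda(\gamma)=\sup_{i\ge1}(\gamma\alpha_i-\rho_i)$, with $\alpha_i,\rho_i\ge0$. For $1\le i\le m$, take a ray of length $m$, entered with probability $\frac12m^{-3}e^{-\rho_im}$. Its only nonzero cost is $\alpha_im$, at its last state. For $n\ge i$,

$$\tfrac12n^{-3}e^{n(\gamma\alpha_i-\rho_i)}\le e^{J_{n+1}^\gamma(o)}\le1+e^{n\Lambda(\gamma)}.$$

Hence $J_n^\gamma(o)/n\to\Lambda(\gamma)$ for every $\gamma$. Similarly, for $m\ge i$,

$$\tfrac12m^{-3}e^{m(\gamma\beta^m\alpha_i-\rho_i)}\le e^{V_\beta^\gamma(o)}\le1+\exp\Big\{\frac1\eta\sup_{r>0}r\Lambda(\gamma e^{-r})\Big\}.$$

Taking $m=\lceil r/\eta\rceil$, we find that

$$\lim_{\beta\to1}(1-\beta)V_\beta^\gamma(o)=\sup_{r>0}r\Lambda(\gamma e^{-r}).$$

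Thus the first inequality in (7) is an equality for all $\gamma$ at once.

(b) Fix $\gamma>0$ and $\ell\in[0,1]$. For each $m\ge1$, take a ray of length $m$ with cost $1$ at every state, entered with probability $\frac12m^{-2}e^{-\gamma(1-\ell)m}$. Then

$$\tfrac12n^{-2}e^{\gamma\ell n}\le e^{J_{n+1}^\gamma(o)}\le1+e^{\gamma\ell n},$$

so $J_n^\gamma(o)/(\gamma n)\to\ell$. Use $\sum_{k=1}^m\beta^k\le(1-e^{-\eta m})/\eta$ for an upper bound on $V_\beta^\gamma(o)$, and the ray $m=\lceil r/\eta\rceil$ for a lower bound. This gives

$$\lim_{\beta\to1}\frac{1-\beta}\gamma V_\beta^\gamma(o)=\sup_{r>0}\,[1-e^{-r}-(1-\ell)r]=\ell+(1-\ell)\log(1-\ell).$$

So (8) is an equality, and the discounted limit is strictly below the average cost for $0<\ell<1$.

In part (b), every admissible kernel leads to absorption, and its only invariant probability measure is concentrated at $\partial$. Hence $j_n^\gamma(o,p)/n\to0$ for each fixed $p$. For $\ell>0$, this shows that the supremum and the upper limit in (9) cannot be interchanged. It also shows that the Donsker–Varadhan formula gives $0$ instead of the average cost.

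For a fixed chain with nonnegative costs, risk-neutral Abel and Cesàro limits agree whenever they exist. In dynamic programming they can differ, as Lehrer and Sorin [17] showed, and the rays above are in the spirit of their example. Uniform convergence in the initial state rules this out [17, 19]. In the risk-sensitive case the opponent supplies the decisions, so the gap appears even without control. Theorem 1 shows that, away from the breakdown point, the gap is due to discounting and not to the stationarity of the opponent.

One question is left open. Suppose that $\gamma<\gamma^*(x,f)$ and that $J_n^\gamma(x,f)/n$ converges. By Theorem 2, every interval $[n/M,Mn]$ with $n$ large contains a horizon on which a stationary opponent comes within $\varepsilon$ of the limit. We do not know whether he can do so on every sufficiently large horizon.

## APPENDIX

The first lemma is one half of the variational formula in Proposition 1.4.2 of [10]. It is stated there for bounded functions and extends by monotone convergence.

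LEMMA A. *Let $g:X\to[0,+\infty]$ be Borel, and let $\mu,\nu$ be probability measures on $X$ with $R(\mu\|\nu)<+\infty$. Then*

$$\int g\,d\mu-R(\mu\|\nu)\le\log\int e^g\,d\nu.$$

The second lemma is used only in Corollary 1. Its proof is a standard argument of negative dynamic programming. A related characterization of the optimal cost in finite models is given in [6].

LEMMA B. *Under* (**S**) *or* (**W**), *we have $J_*^\gamma(x)=\inf_{f\in F}J^\gamma(x,f)$ for all $x$ and $\gamma$.*

PROOF. We may assume that $J_*^\gamma(x)$ is finite. Let $l>\gamma J_*^\gamma(x)$, and choose $\pi\in\Pi$ with $\sum_ne^{-ln}E_x^\pi e^{\gamma S_n}<+\infty$. Define $G_0=1$ and

$$G_{k+1}(y)=1+\min_{a\in A(y)}e^{\gamma c(y,a)-l}\int G_k(z)\,q(dz|y,a).$$

By the measurable selection theorem (Proposition D.5 of [14]), these functions are Borel under (**S**) and lower semicontinuous under (**W**). They increase to a limit $G\ge1$. Conditioning on the first stage shows by induction that, for every policy and initial state, $G_k$ is at most the expectation of $\sum_{n\le k}e^{\gamma S_n-ln}$. Thus $G(x)<+\infty$.

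An increasing limit of lower semicontinuous functions can be interchanged with the minimum over a compact set (Proposition 10.1 of [18]). Hence $G$ is a fixed point of the recursion. Let $f\in F$ attain the minimum for $G$. Then

$$G(y)\ge e^{\gamma c(y,f(y))-l}\int G(z)\,q(dz|y,f(y))\qquad\text{for all }y.$$

Iteration gives $J_n^\gamma(x,f)\le ln+\log G(x)$, and so $\gamma J^\gamma(x,f)\le l$. $\square$

## REFERENCES

[1] Anantharam, V. and Borkar, V. S. (2017). A variational formula for risk-sensitive reward. *SIAM J. Control Optim.* **55** 961–988.

[2] Arapostathis, A. and Biswas, A. (2020). A variational formula for risk-sensitive control of diffusions in $\mathbb R^d$. *SIAM J. Control Optim.* **58** 85–103.

[3] Arapostathis, A. and Borkar, V. S. (2021). Linear and dynamic programs for risk-sensitive cost minimization. arXiv:2103.07993.

[4] Biswas, A. and Borkar, V. S. (2023). Ergodic risk-sensitive control—a survey. arXiv:2301.00224.

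[5] Cavazos-Cadena, R. (2018). Characterization of the optimal risk-sensitive average cost in denumerable Markov decision chains. *Math. Oper. Res.* **43** 1025–1050.

[6] Cavazos-Cadena, R. and Hernández-Hernández, D. (2005). A characterization of the optimal risk-sensitive average cost in finite controlled Markov chains. *Ann. Appl. Probab.* **15** 175–212.

[7] Cavazos-Cadena, R. and Salem-Silva, F. (2010). The discounted method and equivalence of average criteria for risk-sensitive Markov decision processes on Borel spaces. *Appl. Math. Optim.* **61** 167–190.

[8] Chetrite, R. and Touchette, H. (2015). Nonequilibrium Markov processes conditioned on large deviations. *Ann. Henri Poincaré* **16** 2005–2057.

[9] Donsker, M. D. and Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* **72** 780–783.

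[10] Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

[11] Fleming, W. H. and Hernández-Hernández, D. (1997). Risk-sensitive control of finite state machines on an infinite horizon I. *SIAM J. Control Optim.* **35** 1790–1810.

[12] Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* **31** 9149–9155.

[13] Hernández-Hernández, D. and Marcus, S. I. (1999). Existence of risk-sensitive optimal stationary policies for controlled Markov processes. *Appl. Math. Optim.* **40** 273–285.

[14] Hernández-Lerma, O. and Lasserre, J. B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria.* Springer, New York.

[15] Jaśkiewicz, A. (2007). Average optimality for risk-sensitive control with general state space. *Ann. Appl. Probab.* **17** 654–675.

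[16] Kontoyiannis, I. and Meyn, S. P. (2005). Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. *Electron. J. Probab.* **10** 61–123.

[17] Lehrer, E. and Sorin, S. (1992). A uniform Tauberian theorem in dynamic programming. *Math. Oper. Res.* **17** 303–307.

[18] Schäl, M. (1975). Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete* **32** 179–196.

[19] Ziliotto, B. (2016). A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. *Math. Oper. Res.* **41** 1522–1534.
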